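\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\sW}{subW}
\DeclareMathOperator{\proj}{proj}

\title{A Short Proof of the Tracking Bounds for Online Gradient Descent
with Decision-Dependent Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the bounds of Wood,
Bianchin, and Dall'Anese on the tracking error of online stochastic
projected gradient descent with decision-dependent distributions. One
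Lipschitz estimate, obtained from a single scalar test function, yields
both the existence of the performatively stable points and the error
recursion. Markov's inequality for one moment then yields the
high-probability bound under sub-Weibull errors. The resulting
confidence factor is the smallest possible. It implies the original
bound for all parameters at which that bound is true, and we show that
the original factor is too small for very heavy tails.
\end{abstract}

\begin{IEEEkeywords}
Online optimization, performative prediction, sub-Weibull errors.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{his} paper revisits the analysis of online gradient
methods for time-varying problems in which the data react to the
decision. The problems are\footnote{\textit{Notation.} Time runs over
$\mathbb{N}_0=\{0,1,\dots\}$. On $\real^d$ we use the Euclidean inner
product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $\proj_C$
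is the nearest-point map of a closed convex set $C$. Gradients are taken
in the decision variable. For a real random variable $\xi$ and a real
$k\ge1$, we write $\|\xi\|_k=(\EX|\xi|^k)^{1/k}$. Logarithms are
natural, and $e$ without a subscript is their base.}
\begin{equation}
\label{eq:problem}
\min_{x\in C_t}\ \EX_{z\sim D_t(x)}[\ell_t(x,z)],
\qquad t\in\mathbb{N}_0,
\end{equation}
with constraint set $C_t\subseteq\real^d$ and loss
$\ell_t:\real^d\times\mathcal{Z}_t\to\real$. Here $D_t(x)$ is the
distribution induced by the decision $x$, and $\mathcal{Z}_t$ contains
the support of $D_t(x)$ for each $x\in C_t$.

A decision is \emph{performatively stable}~\cite{perdomo} if it
minimizes the expected loss under its own induced distribution. Wood,
Bianchin, and Dall'Anese~\cite{wbd} bounded the distance from the stable
points to the iterates of online projected gradient descent (OPGD) and
of its stochastic version (OSPGD). Their main theorem
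\cite[Thm.~4.1]{wbd} treats OSPGD in expectation and in high
probability, and extends their theorem on OPGD \cite[Thm.~3.3]{wbd}. We
give a simpler proof of both.

\textit{Prior Work:} The proof in~\cite{wbd} unrolls an error recursion,
and it rests on five auxiliary results:
\begin{enumerate}
\item existence of stable points, quoted from \cite[Prop.~3.3]{dx} and
proved in~\cite{perdomo} by analyzing a second algorithm, repeated
minimization;
\item a gradient deviation bound \cite[Lemma~2.1]{dx};
\item a Lipschitz bound for the gradient step under a frozen
distribution, whose proof is omitted (the usual route is co-coercivity,
as in \cite[Sec.~2.1]{nesterov});
\item closure rules for sub-Weibull variables
\cite{vladimirova,bastianello};
\item the equivalence of the moment and tail descriptions of such
variables \cite{vladimirova,wong}, which is proved through a series
expansion of an exponential moment.
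\end{enumerate}
Items 4) and 5) are also used for inexact fixed-point iterations
in~\cite{bastianello}. The later extension to saddle
problems~\cite{wd} keeps the structure above. It replaces 3) by an
expansion of the squared error, which gives a different rate and needs
small step sizes. Related results include tracking bounds under
light-tailed noise~\cite{cutler} and regret bounds for prescribed step
sizes~\cite{lee}; these do not contain the theorem considered here. We
know of no proof of that theorem simpler than the original.

\textit{Contributions:} C1) We replace items 1)--3) by one lemma, proved
in a paragraph, and we dispense with items 4) and 5). The proof needs
neither the repeated minimization map, nor co-coercivity, nor
exponential moments. C2) The shorter argument gives the optimal
confidence factor. This matters because the factor in~\cite{wbd} is not
valid for all tail parameters. We recover it whenever it is valid, and
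we also correct two index ranges and one sign in the printed statements.
Each change is justified by a counterexample.

The error recursion is that of~\cite{wbd}, and the devices that shorten
the rest have precedents. The four points in Lemma~\ref{lem:step} are
those used by Wachsmuth and Wachsmuth \cite[Lemma~2.1]{ww} to prove the
Baillon--Haddad theorem (see also~\cite{berger}). Differences of loss
values are compared across distributions in \cite[Lemma~2.2]{dx}.
Banach's theorem is applied to the gradient map in~\cite{perdomo}, under
a stronger condition on the sensitivity. The noise sum is isolated and
bounded in $L^k$ in~\cite{wd}, and deriving a tail bound from one moment
is classical \cite[Ch.~7]{fr}. Our contribution is to combine these
devices into one short argument and to show that its constant is sharp.

Section~\ref{sec:prelim} lists the tools. Sections~\ref{sec:opgd}
and~\ref{sec:ospgd} contain the proofs for OPGD and OSPGD.
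Section~\ref{sec:scalar} contains the counterexamples, on which those
proofs do not depend, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

The data take values in a complete separable metric space $M$, and all
their distributions have a finite first moment. The Wasserstein distance
$W_1(\mu,\mu')$ is the supremum of $\EX_\mu[\psi]-\EX_{\mu'}[\psi]$ over
$1$-Lipschitz functions $\psi:M\to\real$. Thus, for $c$-Lipschitz
$\psi$,
\begin{equation}
\label{eq:W}
\EX_\mu[\psi]-\EX_{\mu'}[\psi]\le c\,W_1(\mu,\mu').
\end{equation}
It suffices that $\psi$ be defined on a set containing both supports,
since $z\mapsto\inf_w\{\psi(w)+c\operatorname{dist}(z,w)\}$ is a
$c$-Lipschitz extension to $M$.

We use Banach's fixed-point theorem, the inequalities of Minkowski and
Markov, and two textbook facts about a nonempty closed convex set $C$.
First, $\proj_C$ is $1$-Lipschitz. Second, if a convex function $f$ has
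gradient $u$ at $x\in C$, then for every $\eta>0$
\begin{equation}
\label{eq:opt}
x\in\arg\min_C f\iff x=\proj_C(x-\eta u),
\end{equation}
because both sides say that $\langle u,p-x\rangle\ge0$ for all $p\in C$.

\textit{Heavy-Tailed Distributions.} We adopt the definition used
in~\cite{wbd}, and need no further property of this class.

\begin{definition}[Sub-Weibull Random Variable]
For $\theta,\nu>0$, the notation $\xi\sim\sW(\theta,\nu)$ means that
$\|\xi\|_k\le\nu k^\theta$ for every $k\ge1$.
\end{definition}

\section{Online Projected Gradient Descent}
\label{sec:opgd}

This section contains the deterministic part of the proof. We allow
gradient errors from the start, so that the recursion is derived only
once. The assumptions are those of~\cite{wbd}, imposed at every
$t\in\mathbb{N}_0$.

\begin{assumption}[Strong Convexity]
\label{as:1}
There is $\alpha_t>0$ such that $\ell_t(\cdot,z)$ is
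$\alpha_t$-strongly convex for each $z\in\mathcal{Z}_t$.
\end{assumption}

\begin{assumption}[Joint Smoothness]
\label{as:2}
The gradient $\nabla\ell_t(x,z)$ is $\beta_t$-Lipschitz in each of
$x\in\real^d$ and $z\in\mathcal{Z}_t$ when the other is fixed.
\end{assumption}

\begin{assumption}[Distributional Sensitivity]
\label{as:3}
There is $\varepsilon_t>0$ with
$W_1(D_t(x),D_t(y))\le\varepsilon_t\|x-y\|$ for all $x,y$.
\end{assumption}

\begin{assumption}[Convex Constraint Set]
\label{as:4}
$C_t$ is a nonempty closed convex set.
\end{assumption}

As is implicit in~\cite{wbd}, expected losses are finite, $x_0$ is
deterministic, and the algorithms are well defined. The last condition
means that $x_t$ lies in the set $X_t\supseteq C_t$ of points $x$ for
which $D_t(x)$ is supported in $\mathcal{Z}_t$.

Strong convexity, and integration of the gradient along a segment, give
for all $p,w\in\real^d$ and $z\in\mathcal{Z}_t$
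\begin{align}
\tfrac{\alpha_t}{2}\|p-w\|^2
&\le \ell_t(p,z)-\ell_t(w,z)-\langle\nabla\ell_t(w,z),p-w\rangle
\nonumber\\
&\le\tfrac{\beta_t}{2}\|p-w\|^2. \label{eq:taylor}
\end{align}
In particular, $\alpha_t\le\beta_t$. For $x\in X_t$, define
\[
F_t(x):=\EX_{z\sim D_t(x)}[\nabla\ell_t(x,z)],
\]
which exists because the integrand is Lipschitz in $z$. Averaging
\eqref{eq:taylor} with $w=x$ shows that $F_t(x)$ is the gradient at
$p=x$ of the convex function $p\mapsto\EX_{z\sim D_t(x)}[\ell_t(p,z)]$.
It is denoted by $\nabla f_t(x,D_t(x))$ in~\cite{wbd}.

\subsection{Performatively stable points}

A point $\bar x_t$ is performatively stable at time $t$ if
\[
\bar x_t\in\arg\min_{x\in C_t}\EX_{z\sim D_t(\bar x_t)}[\ell_t(x,z)].
\]
By \eqref{eq:opt}, for any one $\eta>0$ this is equivalent to
\begin{equation}
\label{eq:fixed}
\bar x_t=\proj_{C_t}\big(\bar x_t-\eta F_t(\bar x_t)\big).
\end{equation}

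\begin{lemma}[Existence of Stable Points]
\label{lem:exist}
Under Assumptions~\ref{as:1}--\ref{as:4}, if
$\varepsilon_t\beta_t<\alpha_t$, there is exactly one performatively
stable point at time $t$.
\end{lemma}

This known fact~\cite{perdomo} is proved below from the same estimate as
the tracking bound.

\subsection{Online projected gradient descent}

Given step sizes $\eta_t>0$ and arbitrary vectors $g_t\in\real^d$, let
\begin{equation}
\label{eq:alg}
x_{t+1}=\proj_{C_t}(x_t-\eta_tg_t),\qquad
\xi_t:=\|g_t-F_t(x_t)\|.
\end{equation}
OPGD is the case $g_t=F_t(x_t)$, in which $\xi_t=0$. The tracking error
is $e_t:=\|x_t-\bar x_t\|$ and the drift is
$\varphi_t:=\|\bar x_{t+1}-\bar x_t\|$. Set
\begin{gather*}
\rho_t:=\max\{|1-\eta_t\alpha_t|,|1-\eta_t\beta_t|\},\qquad
\lambda_t:=\rho_t+\eta_t\beta_t\varepsilon_t,\\
a_t:=\prod_{j=0}^t\lambda_j,\qquad
b_i:=\prod_{j=i+1}^t\lambda_j\quad(0\le i\le t).
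\end{gather*}
The dependence of $b_i$ on $t$ is suppressed, and $b_t=1$.

\begin{theorem}[Tracking Error of OPGD]
\label{thm:opgd}
Suppose Assumptions~\ref{as:1}--\ref{as:4} hold and
$\varepsilon_t\beta_t<\alpha_t$ for all $t$. Every sequence
\eqref{eq:alg} satisfies, for all $t\in\mathbb{N}_0$,
\begin{equation}
\label{eq:path}
e_{t+1}\le a_te_0+\sum_{i=0}^tb_i(\varphi_i+\eta_i\xi_i).
\end{equation}
For $r\in(0,1)$, we have $\tilde\lambda:=\sup_t\lambda_t\le r$ if and
only if
\begin{equation}
\label{eq:steps}
\frac{1-r}{\alpha_t-\beta_t\varepsilon_t}\le\eta_t\le
\frac{1+r}{\beta_t(1+\varepsilon_t)}\quad\text{for all }t.
\end{equation}
Whenever $\tilde\lambda<1$, OPGD satisfies
\begin{equation}
\label{eq:limsup}
\limsup_{t\to\infty}e_t\le(1-\tilde\lambda)^{-1}\sup_t\varphi_t.
\end{equation}
\end{theorem}

\begin{remark}
\label{rem:misprints}
In the statements printed in~\cite{wbd}, the product $a_t$ and the sums
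in the stochastic bounds start at index $1$, although the proofs there
start them at $0$. Also, the left endpoint in \eqref{eq:steps} is
printed with $\alpha_t+\beta_t\varepsilon_t$.
Example~\ref{ex:misprints} shows that all three corrections are needed.
\end{remark}

The following lemma is the only estimate that we need.

\begin{lemma}[Lipschitz Step]
\label{lem:step}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, fix $t$, and omit it from
the notation. For every $\eta>0$, the map $T(x):=x-\eta F(x)$ is
Lipschitz on $X$ with constant $\rho+\eta\beta\varepsilon$, where
$\rho=\max\{|1-\eta\alpha|,|1-\eta\beta|\}$.
\end{lemma}

\begin{proof}
Put $h(x,z):=\frac12\|x\|^2-\eta\ell(x,z)$, so that
$T(x)=\EX_{z\sim D(x)}[\nabla h(x,z)]$. By \eqref{eq:taylor}, for all
$p,w\in\real^d$,
\begin{equation}
\label{eq:h}
|h(p,z)-h(w,z)-\langle\nabla h(w,z),p-w\rangle|
\le\tfrac\rho2\|p-w\|^2.
\end{equation}
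Take distinct $x,y\in X$ and any vector $v$ of length $s:=\|x-y\|$. Let
$p:=(x+y+v)/2$ and $q:=(x+y-v)/2$, and define the test function
\[
\psi(z):=h(p,z)-h(q,z)
=\int_0^1\langle\nabla h(q+\tau v,z),v\rangle\,d\tau.
\]
It is $\eta\beta s$-Lipschitz by Assumption~\ref{as:2}. For both $w=x$
and $w=y$, the parallelogram law gives $\|p-w\|^2+\|q-w\|^2=s^2$. Hence
\eqref{eq:h}, used at $p$ and at $q$, yields
\[
|\psi(z)-\langle\nabla h(w,z),v\rangle|\le\tfrac\rho2s^2,
\qquad w\in\{x,y\}.
\]
Average this over $z\sim D(w)$ for each $w$, and apply \eqref{eq:W} and
Assumption~\ref{as:3}:
\begin{align*}
\langle T(x)-T(y),v\rangle
&\le\rho s^2+\EX_{D(x)}[\psi]-\EX_{D(y)}[\psi]\\
&\le(\rho+\eta\beta\varepsilon)s^2.
\end{align*}
The maximum of the left side over $v$ is $s\|T(x)-T(y)\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
We are free to take $\eta=1/\beta_t$ in \eqref{eq:fixed}. The constant
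in Lemma~\ref{lem:step} is then $1-\alpha_t/\beta_t+\varepsilon_t<1$. So
$\proj_{C_t}\circ\,T$ is a contraction of $C_t$ and has exactly one
fixed point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opgd}]
Now take $\eta=\eta_t$ in \eqref{eq:fixed} and in
Lemma~\ref{lem:step}. Since the projection is $1$-Lipschitz,
\begin{align*}
e_{t+1}&\le\|x_{t+1}-\bar x_t\|+\varphi_t\\
&\le\|T(x_t)-T(\bar x_t)\|+\eta_t\xi_t+\varphi_t
\le\lambda_te_t+\varphi_t+\eta_t\xi_t,
\end{align*}
and \eqref{eq:path} follows by induction. As $\alpha_t\le\beta_t$,
\[
\lambda_t=\max\{1-\eta_t(\alpha_t-\beta_t\varepsilon_t),\
\eta_t\beta_t(1+\varepsilon_t)-1\},
\]
which gives \eqref{eq:steps}. Finally, $a_t\le\tilde\lambda^{t+1}$ and
$b_i\le\tilde\lambda^{t-i}$, so \eqref{eq:path} with $\xi_i=0$ implies
\eqref{eq:limsup}.
\end{proof}

\section{Online Stochastic Gradient Descent}
\label{sec:ospgd}

OSPGD is the iteration \eqref{eq:alg} with random $g_t$, typically the
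average of $\nabla\ell_t(x_t,z)$ over a batch of samples from
$D_t(x_t)$. We assume neither unbiasedness nor independence.

\subsection{Bounds in expectation and high probability}

\begin{assumption}[Sub-Weibull Error]
\label{as:5}
There are $\theta>0$ and $\nu_t>0$ with $\xi_t\sim\sW(\theta,\nu_t)$ for
all $t$.
\end{assumption}

Write
\[
\upsilon_t:=a_te_0+\sum_{i=0}^tb_i(\varphi_i+\eta_i\nu_i).
\]
For $\delta\in(0,1)$, the high-probability bound of~\cite{wbd} reads
\begin{equation}
\label{eq:original}
\PP(e_{t+1}\le K_0\upsilon_t)\ge1-\delta,\qquad
K_0:=\Big(\frac{2e}{\theta}\log\frac2\delta\Big)^{\theta}.
\end{equation}
Our proof produces the factor
\begin{equation}
\label{eq:K}
K=K(\theta,\delta):=\min_{k\ge1}k^\theta\delta^{-1/k}\ \ge 1.
\end{equation}
Differentiating the logarithm locates the minimum at
$k=\max\{1,\theta^{-1}\log(1/\delta)\}$. Thus
$K=(\frac e\theta\log\frac1\delta)^\theta$ if
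$\log(1/\delta)\ge\theta$, and $K=1/\delta$ otherwise.

\begin{theorem}[Expected and High-Probability Bounds for OSPGD]
\label{thm:ospgd}
Suppose Assumptions~\ref{as:1}--\ref{as:4} hold and
$\varepsilon_t\beta_t<\alpha_t$ for all $t$. Then, for every
$t\in\mathbb{N}_0$:
\begin{enumerate}
\item The mean error satisfies
\[
\EX[e_{t+1}]\le a_te_0+\sum_{i=0}^tb_i(\varphi_i+\eta_i\EX[\xi_i]).
\]
\item Under Assumption~\ref{as:5}, for each $\delta\in(0,1)$, with
probability at least $1-\delta$,
\[
e_{t+1}\le a_te_0+\sum_{i=0}^tb_i(\varphi_i+K\eta_i\nu_i)
\le K\upsilon_t.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:path} holds on every sample path, and the only
random part of its right side is $S:=\sum_{i=0}^tb_i\eta_i\xi_i$. Taking
expectations gives 1). For 2), let $V:=\sum_{i=0}^tb_i\eta_i\nu_i>0$ and
let $k$ attain the minimum in \eqref{eq:K}. Minkowski's inequality gives
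$\|S\|_k\le k^\theta V$, so by Markov's inequality
\[
\PP(S>KV)\le\frac{\EX[S^k]}{(KV)^k}
\le\Big(\frac{k^\theta}{K}\Big)^k=\delta.
\]
On the event $S\le KV$, \eqref{eq:path} gives the first inequality in
2). The second holds because $K\ge1$.
\end{proof}

\subsection{Remarks on the confidence factor}

Theorem~\ref{thm:ospgd} gives \eqref{eq:original} whenever $K\le K_0$.
When $K>K_0$, Proposition~\ref{prop:sharp} below shows that
\eqref{eq:original} is false. The theorem therefore covers every pair
$(\theta,\delta)$ for which the original bound holds. The next two
remarks describe these regimes.

\begin{remark}
\label{rem:compare}
Let $L:=\log(2/\delta)$. We have $K\le K_0$ whenever
\[
\theta\le\max\{L,\ 2e\log2\},\qquad 2e\log 2\approx3.77.
\]
This includes sub-Gaussian ($\theta=1/2$) and sub-exponential
($\theta=1$) errors at every confidence level. Indeed, if $\theta\le L$,
choose $k=\lceil L/\theta\rceil\le2L/\theta$ in \eqref{eq:K}. Then
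$\delta^{-1/k}\le e^{L/k}\le e^\theta$, so $K\le K_0$. If
$L<\theta\le2e\log2$, use that $u\mapsto(2eu/\theta)^\theta e^{-u}$
increases on $[0,\theta]$. Its value at $\log2$ is at least $1/2$, and
its value at $L$ is $K_0\delta/2$. Hence $K_0\ge1/\delta\ge K$.
\end{remark}

\begin{remark}
For each $\theta>2e\log2$ we have $K_0<1\le K$ when $\delta$ is close to
$1$. Thus \eqref{eq:original} is valid at all confidence levels if and
only if $\theta\le2e\log2$. It also fails at each fixed $\delta$ once
$\theta>2eL$. For instance, $\delta=0.05$ and $\theta=21$ give $K_0<1$
and $K=20$. On the other hand, when $\log(1/\delta)\ge\theta$ we have
$K<2^{-\theta}K_0$, so Theorem~\ref{thm:ospgd} improves on
\eqref{eq:original}.
\end{remark}

\section{Application to a Scalar Problem}
\label{sec:scalar}

We now test the bounds on mean estimation. Throughout this section,
$C_t=M=\real$ and $\ell_t(x,z)=\frac12(x-z)^2$, so that
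$\alpha_t=\beta_t=1$.

\begin{proposition}[Optimality of the Confidence Factor]
\label{prop:sharp}
Let $\theta>0$, $\delta\in(0,1)$, and $0<K'<K(\theta,\delta)$. There is
an instance satisfying Assumptions~\ref{as:1}--\ref{as:5} and
$\varepsilon_t\beta_t<\alpha_t$ on which single-sample OSPGD has
$\PP(e_{t+1}>K'\upsilon_t)>\delta$ for every $t$.
\end{proposition}

\begin{proof}
Since $K(\theta,\cdot)$ is continuous, we can choose
$\delta'\in(\delta,1)$ and $\varepsilon\in(0,1)$ such that
$c:=K(\theta,\delta')>K'/(1-\varepsilon)$. For all $t$ and $x$, let
$D_t(x)$ put mass $\delta'/2$ on each of $\pm c$ and the remaining mass
on $0$. Assumption~\ref{as:3} holds with $\varepsilon_t=\varepsilon$.
Moreover $F_t(x)=x$, so $\bar x_t=0$ and $\varphi_t=0$.

Take $x_0=0$, $\eta_t=1$, and $g_t=x_t-z_t$ with $z_t\sim D_t(x_t)$.
Then $x_{t+1}=z_t$ and $e_{t+1}=\xi_t=|z_t|$. By \eqref{eq:K},
$\|\xi_t\|_k=c(\delta')^{1/k}\le k^\theta$ for all $k\ge1$, so
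Assumption~\ref{as:5} holds with $\nu_t=1$. Since
$\lambda_t=\varepsilon$, we have $\upsilon_t\le1/(1-\varepsilon)$. Hence
$e_{t+1}=c>K'\upsilon_t$ with probability $\delta'>\delta$.
\end{proof}

\begin{example}
\label{ex:misprints}
We justify the corrections in Remark~\ref{rem:misprints}. In each case
$D_t(x)$ is a point mass, so $\xi_t=0$, and we take
$\varepsilon_t=1/2$.

(i) Let the mass be at $0$, and let $x_0=1$, $\eta_0=4$, $\eta_1=1/2$.
There is no drift, and $e_2=3/2>3/4=\lambda_1e_0$. So $a_t$ must include
the factor $\lambda_0$.

(ii) Let the mass be at $0$ for $t=0$ and at $1$ afterwards, and let
$x_0=0$, $\eta_t=1/2$. Then $e_0=\varphi_1=0$ but $e_2=1/2$. So the sums
must include the term $i=0$.

(iii) Let the mass be at $x/2$, and let $r=1/2$. The interval printed
in~\cite{wbd} is $[1/3,1]$, yet $\eta_t=1/3$ gives
$x_{t+1}=\frac56x_t$ and $\lambda_t=5/6>r$.
\end{example}

\section{Conclusions}
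\label{sec:concl}

The tracking bounds of~\cite{wbd} follow from one Lipschitz estimate and
one moment inequality. At step size $1/\beta_t$ the Lipschitz estimate
produces the stable point, and at step size $\eta_t$ it produces the
error recursion. The moment inequality then gives a high-probability
bound that is valid for all tail parameters, with a confidence factor
that cannot be lowered under the stated assumptions.

\end{document}
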